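\documentclass{amsart}
\usepackage{amssymb,enumerate}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\DA}{\mathcal D(A)}
\newcommand{\la}{\lambda}
\newcommand{\fp}{f_\rho}
\newcommand{\fz}{f_{\mathbf z,\la}}
\newcommand{\tp}{T_\nu}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\begin{document}
\title[When oversmoothing is necessary]{When oversmoothing is necessary: worst-case rates of Tikhonov regularization for nonlinear statistical inverse problems}
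\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Tikhonov regularization in Hilbert scales for nonlinear inverse problems observed at $m$ random points with Bernstein-type noise. The forward operator has a bounded domain and is bi-Lipschitz from the norm of order $-p$ into $L^2$. It is also Lipschitz from the base space either into a reproducing kernel Hilbert space with bounded kernel or in the supremum norm. The eigenvalues generating the scale grow like $j^{1/d}$, with $d<2p$. For an interior solution of smoothness $q$ and a penalty of order $s>0$, where $0<q\le 2s+p$, we determine the exponent of the worst-case reconstruction error. The minimax rate $m^{-q/(2p+2q+d)}$ is attained for all such operators if and only if $s\ge s_*$. Here $s_*=d(2p-d)/(4(p+q))$ in the kernel case and $s_*=d(2p+q)/(2(p+q))$ in the supremum norm case. The threshold can exceed $q$. There is then a continuously differentiable operator for which every penalty of order at most $q$ loses a power of $m$, whatever the regularization parameter, while the oversmoothing penalties of order at least $s_*$ are optimal. We also find how the exponent depends on the effective dimension of the kernel.
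\end{abstract}
\maketitle

\section{Introduction}
Let $A$ be a nonlinear operator on a subset $\DA$ of a real separable Hilbert space $\HH$. Its values are functions from a Polish space $X$ to a real separable Hilbert space $Y$. We want to solve the ill-posed equation $A(f)=g$ from the observations
\begin{equation}\label{model}
y_i=A(\fp)(x_i)+\varepsilon_i,\qquad 1\le i\le m.
\end{equation}
The pairs $z_i=(x_i,y_i)$ are independent with law $\rho$, the marginal law $\nu$ of the inputs is unknown, and the noise is conditionally centered.

Let $(\HH_u)_{u\in\RR}$ be the Hilbert scale generated by an operator $L$, with norms $\norm{f}_u=\norm{L^uf}$. Tikhonov regularization with a penalty of order $s>0$ and an initial guess $\bar f$ is given by
\begin{equation}\label{tikhonov}
\fz\in\argmin_{f\in\DA}\Big\{\frac1m\sum_{i=1}^m\norm{A(f)(x_i)-y_i}_Y^2+\la\norm{f-\bar f}_s^2\Big\}.
\end{equation}
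The penalty is $+\infty$ if $f-\bar f\notin\HH_s$. Suppose that $\fp-\bar f$ has smoothness $q$. The penalty is called \emph{oversmoothing} if $s>q$, since it can then be infinite at the true solution. Oversmoothing is usually viewed as a misspecification that one hopes to survive. We show that, for nonlinear problems with random design, it can be a requirement for optimality.

We first recall the earlier work. For deterministic noise, Natterer \cite{Natterer} showed that oversmoothing does not harm the rate in linear problems. Hofmann and Math\'e \cite{HM} extended this to nonlinear operators whose increments are equivalent to those of the norm $\norm{\cdot}_{-p}$; see also \cite{EH,HP}. Nonlinear problems in Gaussian white noise are treated in \cite{MH,NvdGW}, where oversmoothing is allowed as well.

For random design, the linear theory is developed in \cite{BM,CDV,RM}, and standard Tikhonov regularization of nonlinear problems in \cite{RBM}. Our starting point is the paper of Rastogi \cite{R20} on the scheme \eqref{tikhonov}. It takes $s=1$ and $1\le q\le 2+p$, so that the true solution has a finite penalty. For a differentiable operator with values in a reproducing kernel Hilbert space of effective dimension $\NN(\mu)\le c\mu^{-b}$, it obtains the rate
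\begin{equation}\label{oldrate}
m^{-\frac{q}{2(p+q)+2b(p+1)}}.
\end{equation}
The sequel \cite{R22} covers conditional stability and the case $q<1$, with the same stochastic term. The recent paper \cite{RBHR} proves minimax rates for $\ell^1$ penalties when the smoothing of the operator matches the spectrum of the kernel. Siebel \cite{Siebel} replaces the kernel by a Lipschitz condition in the supremum norm, and needs a penalty whose order exceeds the dimension. These works do not decide for which orders $s$ the estimator \eqref{tikhonov} is optimal.

We answer this question for operators on bounded domains that satisfy
\[
\norm{A(f)-A(f')}_{L^2(\nu)}\asymp\norm{f-f'}_{-p}
\]
and are Lipschitz from $\HH$ either into a kernel space, setting (K), or in the supremum norm, setting (U). Let the eigenvalues of $L$ grow like $j^{1/d}$ with $d<2p$, let $\fp$ be an interior point of the domain, and let $0<q\le2s+p$. Under a Bernstein condition on the noise, our results are as follows.
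\begin{itemize}
\item The worst-case reconstruction error of \eqref{tikhonov}, with the best $\la$, is $m^{-q\theta}$ up to logarithmic factors. In setting (K), with no condition on the kernel other than boundedness,
\[
\theta=\min\Big\{\frac1{2p+2q+d},\ \frac{1/2+s/d}{2p+q+s}\Big\}.
\]
In setting (U) the numerator $1/2+s/d$ is replaced by $s/d$. The upper bound has no logarithmic factor and needs no derivative of $A$. We also determine $\theta$ for kernels with polynomial effective dimension (Theorems \ref{upper} and \ref{lower}).
\item The first term in this minimum gives the minimax rate. It is attained throughout the class exactly when $s\ge s_*$, where
\begin{equation}\label{thresholds}
s_*=\frac{d(2p-d)}{4(p+q)}\quad\text{in (K)},\qquad s_*=\frac{d(2p+q)}{2(p+q)}\quad\text{in (U)}.
\end{equation}
\item If $s_*>q$, then only oversmoothing penalties are optimal throughout the class (Corollary \ref{threshold}). One operator and one true solution defeat all orders $s\le q$ and all parameters $\la$, even if both are chosen from the data. In the bounded kernel case this operator satisfies the nonlinearity assumption of \cite{R20}.
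\end{itemize}
For example, take $p=10$, $d=4$, $q=1$ and a bounded kernel. For $s=1$, the bound of \cite{R20} is $m^{-1/44}$ and the true worst-case exponent is $3/88$. The minimax exponent is $1/26$, and it is reached precisely for $s\ge16/11$. In setting (U) the effect is already present for $p=q=2$ and $d=3$, where $s_*=9/4$.

Least squares estimators are known to be suboptimal over classes of large entropy \cite{BiMa,KRG}. In our setting the image of a ball of $\HH_s$ has $L^2(\nu)$-entropy exponent at most $d/(p+s)<2$, so the cause is different. A nonlinear operator can use high-frequency coordinates of $f$ to choose the locations of narrow spikes. The spikes are negligible in $L^2(\nu)$, but they can be placed at the design points. To encode the locations we index subsets by an exponentially large packing, a device used by Feldman \cite{Feldman} in stochastic convex optimization. For the upper bound we compare $\fz$ with a smooth auxiliary element, as in \cite{HM}. We then use a chaining argument in which the effective dimension is evaluated at a different level for each frequency.

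Section \ref{sec:notation} contains the assumptions. The upper and lower rates are proved in Section \ref{sec:analysis} and discussed in Section \ref{sec:discussion}. The probabilistic estimates for the upper rate are proved in the Appendix.

\section{Notation and assumptions}\label{sec:notation}
By translation we may take $\bar f=0$. We write $\norm{\cdot}$ for the norm of $\HH$ and $\norm{\cdot}_\nu$ for that of $L^2(X,\nu;Y)$. The numbers $p,q,s,d$ are positive. The constants $c,C>0$ may change from line to line. They depend only on these numbers and on the constants in the assumptions.

\subsection{Hilbert scale, reproducing kernel Hilbert space and related operators}
The self-adjoint operator $L$ has an orthonormal basis of eigenvectors $(e_j)$, with eigenvalues $1\le l_1\le l_2\le\dots\to\infty$. We put $f_j=\inner{f,e_j}$ and denote by $\Pi_t$ the orthogonal projection onto the span of $\{e_j:l_j\le t\}$.

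\begin{assumption}[Dimension of the scale]\label{a:scale}
For all $t\ge1$ we have $\#\{j:l_j\le t\}\le c_Lt^d$.
\end{assumption}

This holds for the Sobolev scale on a compact $d$-dimensional manifold.

By a \emph{kernel space} we mean a separable reproducing kernel Hilbert space $\HH'$ of measurable functions $X\to Y$, with evaluation maps $g(x)=K_x^*g$, such that $\kappa^2=\sup_x\norm{K_x}_{HS}^2<\infty$. Its covariance operator $\tp=\int K_xK_x^*\,d\nu(x)$ is of trace class and satisfies $\inner{\tp g,g}_{\HH'}=\norm{g}_\nu^2$.

\subsection{The true solution, noise condition, and nonlinearity structure}

\begin{assumption}[The true solution]\label{a:sol}
We have $\EE[y\,|\,x]=A(\fp)(x)$ and $\norm{\fp}_q\le R$. The domain $\DA$ contains the closed ball of $\HH$ with center $\fp$ and radius $r_0>0$.
\end{assumption}

\begin{assumption}[Noise condition]\label{a:noise}
There are $M,\Sigma>0$ such that $\varepsilon=y-A(\fp)(x)$ satisfies, almost surely,
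\[
\EE\Big[e^{\norm{\varepsilon}_Y/M}-\frac{\norm{\varepsilon}_Y}M-1\,\Big|\,x\Big]\le\frac{\Sigma^2}{2M^2}.
\]
\end{assumption}

\begin{assumption}[Nonlinearity structure]\label{a:link}
The set $\DA$ is closed and has diameter at most $R_0$ in $\HH$. The functions $A(f)$ are bounded and measurable. There are $\alpha,\beta>0$ such that
\[
\alpha\norm{f-f'}_{-p}\le\norm{A(f)-A(f')}_\nu\le\beta\norm{f-f'}_{-p},\qquad f,f'\in\DA.
\]
\end{assumption}

\subsection{Effective dimension and critical exponents}
The effective dimension of a kernel space is $\NN(\mu)=\tr\big((\tp+\mu)^{-1}\tp\big)$.

\begin{assumption}[Pointwise regularity]\label{a:point}
One of the following conditions holds.
\begin{enumerate}
\item[(K)] The operator $A$ maps into a kernel space $\HH'$, and $\norm{A(f)-A(f')}_{\HH'}\le J\norm{f-f'}$ on $\DA$. For some $0<b\le a\le1$, all $0<\mu\le1$ and $\nu$-almost all $x$,
\[
\NN(\mu)\le c_K\mu^{-b},\qquad\big\|(\tp+\mu)^{-1/2}K_x\big\|_{HS}^2\le c_K\mu^{-a}.
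\]
\item[(U)] We have $\sup_x\norm{A(f)(x)-A(f')(x)}_Y\le J\norm{f-f'}$ on $\DA$.
\end{enumerate}
\end{assumption}

Every kernel space satisfies the two inequalities in (K) with $a=b=1$. The second one always holds with $a=1$, and smaller values of $a$ correspond to the embedding condition of \cite{FS}. Condition (K) implies (U) with the constant $\kappa J$.

Assumption 4 of \cite{R20} requires that $A'$ is bounded from $\HH$ to $\HH'$, that $\alpha\norm{h}_{-p}\le\norm{A'(\fp)h}_\nu\le\beta\norm{h}_{-p}$, and that
\begin{equation}\label{R20cond}
\norm{A'(f)-A'(\fp)}_{\HH_{-p}\to L^2(\nu)}\le\gamma\norm{f-\fp}\le\frac{\alpha^2}{2\beta}.
\end{equation}
It also requires that $\DA$ is convex and $A$ is weakly sequentially closed. If these conditions hold on a closed bounded domain, then integration along segments gives Assumption \ref{a:link}, with constants $\alpha/2$ and $\beta+\alpha/2$, and the Lipschitz bound in (K).

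To treat both settings together we put
\[
(s_0,D)=\begin{cases}\big(\tfrac d2-p(1-a),\ d+2p(a-b)\big)&\text{in (K)},\\ (d,\ d)&\text{in (U)},\end{cases}
\]
and
\begin{equation}\label{theta}
\theta_0=\frac1{2p+2q+d},\qquad\theta_1=\frac{1-(s_0-s)/D}{2p+q+s},\qquad\theta=\min\{\theta_0,\theta_1\},
\end{equation}
\begin{equation}\label{sstar}
s_*=\frac{s_0(2p+2q+d)-D(q+d)}{2p+2q+d-D}.
\end{equation}
In (K) with $a=b=1$, and in (U), formula \eqref{sstar} reduces to \eqref{thresholds}.

\begin{lemma}\label{exponents}
We have $0<\theta\le\theta_0<1/D$, and $\theta=\theta_0$ if and only if $s\ge s_*$. In setting \textup{(K)}, the inequality $2pb\le d$ implies $s_*\le0$.
\end{lemma}
\begin{proof}
The first claim follows from $s_0\le d\le D<d+2p$. The second is a rearrangement of $\theta_1\ge\theta_0$. If $2pb\le d$, then $D\ge2pa$. Hence
\[
s_0(2p+2q+d)\le dq+\frac d2(2p+d)-p(1-a)d=dq+\frac d2(2pa+d)\le D(q+d).\qedhere
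\]
\end{proof}

\section{Convergence analysis}\label{sec:analysis}

\subsection{Upper rates}
We use the shorthand notation
\begin{equation}\label{choice}
N=m^\theta,\qquad\la=N^{-2(p+s)},\qquad\delta=N^{-p-q},\qquad f_N=\Pi_N\fp.
\end{equation}
Let $\ell_f(x,y)=\norm{A(f)(x)-y}_Y^2$. Write $P$ and $P_m$ for the means with respect to $\rho$ and to the sample. For $r>0$ define
\[
F_r=\big\{f\in\DA:\norm{f-f_N}_{-p}^2+\la\norm{f-f_N}_s^2\le r^2\big\},\qquad
Z(r)=\sup_{f\in F_r}\big|(P_m-P)(\ell_f-\ell_{f_N})\big|.
\]
The set $F_r$ is compact in $\HH$, and $\ell_f(x,y)$ is continuous in $f$. So the supremum can be taken over a countable set.

\begin{theorem}\label{upper}
Let Assumptions \ref{a:scale}--\ref{a:point} hold, with $2(p+s)>d$ and $0<q\le2s+p$. Choose $\la=m^{-2(p+s)\theta}$. There are $m_0$ and $C$ such that the following holds for $m\ge m_0$ and $0<\eta<1$. The problem \eqref{tikhonov} has a minimizer, and with confidence $1-\eta$ every minimizer satisfies
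\[
\norm{\fz-\fp}\le Cm^{-q\theta}\sqrt{\log(8/\eta)},\qquad
\norm{A(\fz)-A(\fp)}_\nu\le Cm^{-(p+q)\theta}\sqrt{\log(8/\eta)}.
\]
\end{theorem}

\begin{proof}
Since $\norm{\fp}_q\le R$ and $q\le2s+p$, we have
\begin{equation}\label{approx}
\norm{f_N-\fp}\le RN^{-q},\qquad\norm{f_N-\fp}_{-p}\le R\delta,\qquad\la\norm{f_N}_{2s+p}\le R\delta.
\end{equation}
Choose $m_0\ge2$ so that $RN^{-q}\le r_0$ for $m\ge m_0$. Then $f_N\in\DA$. The functional in \eqref{tikhonov} is finite at $f_N$ and its sublevel sets are compact in $\HH$, so a minimizer exists.

Put $h=\fz-f_N$ and $\hat r^2=\norm{h}_{-p}^2+\la\norm{h}_s^2$. Comparing the values of the functional at $\fz$ and $f_N$ gives
\[
P_m(\ell_{\fz}-\ell_{f_N})+\la\norm{h}_s^2\le-2\la\inner{L^sh,L^sf_N}\le2\la\norm{h}_{-p}\norm{f_N}_{2s+p}\le2R\delta\hat r.
\]
By Assumptions \ref{a:sol} and \ref{a:link} and by \eqref{approx},
\[
P(\ell_{\fz}-\ell_{f_N})=\norm{A(\fz)-A(\fp)}_\nu^2-\norm{A(f_N)-A(\fp)}_\nu^2\ge\frac{\alpha^2}2\norm{h}_{-p}^2-(\alpha^2+\beta^2)R^2\delta^2.
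\]
Combining the two inequalities, we get
\begin{equation}\label{basic}
\hat r^2\le C\big(\delta^2+Z(\hat r)\big).
\end{equation}

Let $u=\log(8/\eta)$. For each integer $i\ge0$, apply Proposition \ref{process} with radius $2^i\delta\sqrt u$ and with $(i+1)u$ in place of $u$. Outside an event of probability at most $4\sum_{i\ge0}e^{-(i+1)u}\le\eta$, we obtain
\[
Z(2^i\delta\sqrt u)\le C\delta^2u\big(2^i\sqrt{i+1}+i+1\big)\qquad\text{for all }i\ge0.
\]
Suppose that $2^{i-1}\delta\sqrt u<\hat r\le2^i\delta\sqrt u$ for some $i\ge1$. Since $Z$ is nondecreasing, \eqref{basic} gives $4^i\le C(2^i\sqrt{i+1}+i+1)$, and so $i\le C$. Thus $\hat r\le C\delta\sqrt u$.

Treating $l_j\le N$ and $l_j>N$ separately shows that $\norm{h}\le N^p\hat r$. Both assertions now follow from \eqref{approx} and Assumption \ref{a:link}.
\end{proof}

If only the effective dimension is known, the theorem already improves \eqref{oldrate} and extends it to the oversmoothing case.

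\begin{corollary}\label{onlyb}
Let Assumptions \ref{a:sol}--\ref{a:link} and \ref{a:point}\textup{(K)} hold, and let $0<q\le2s+p$. For $\la=m^{-(p+s)/(p+q+pb)}$ and $m\ge m_0$ we have, with confidence $1-\eta$,
\[
\norm{\fz-\fp}\le Cm^{-\frac q{2(p+q)+2pb}}\sqrt{\log(8/\eta)}.
\]
\end{corollary}
\begin{proof}
Let $n$ be the rank of $\Pi_t$. By Rademacher's theorem, the restriction of $A$ to a small ball in $\fp+\Pi_t\HH$ is differentiable at some point. The derivative $B$ at this point satisfies $\norm{Bh}_{\HH'}\le J\norm{h}$ and $\norm{Bh}_\nu\ge\alpha t^{-p}\norm{h}$. By the min-max principle, $\tp$ has $n$ eigenvalues not smaller than $\mu=(\alpha/J)^2t^{-2p}$. Therefore $n\le2\NN(\mu)\le Ct^{2pb}$, and Assumption \ref{a:scale} holds with $d=2pb$. For this $d$, Lemma \ref{exponents} gives $\theta=\theta_0$.
\end{proof}

\subsection{Lower rates}
The exponent $q\theta_0$ cannot be improved by any method, for any operator in the class. The argument is standard.

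\begin{proposition}\label{minimax}
Let $Y=\RR$, let the noise be standard Gaussian and independent of $x$, and let $l_j\asymp j^{1/d}$. Suppose that Assumption \ref{a:link} holds and that $0$ is an interior point of $\DA$. Then for each $R>0$ there is $c>0$ such that, for all large $m$,
\[
\inf_{\hat f}\ \sup_{\fp\in\DA,\ \norm{\fp}_q\le R}\PP\big\{\|\hat f-\fp\|\ge cm^{-q\theta_0}\big\}\ge c.
\]
The infimum is over all estimators.
\end{proposition}
\begin{proof}
Let $n=\lceil m^{d\theta_0}\rceil$. For $v\in\{0,1\}^n$ put $f_v=c_0n^{-q/d-1/2}\sum_{j=1}^nv_je_{n+j}$. These elements are admissible if $c_0$ is small. By the Varshamov--Gilbert bound, at least $2^{n/8}$ of them have mutual distances at least $c_0n^{-q/d}/\sqrt8$. The Kullback--Leibler divergence between the laws of two samples is at most $\frac m2\beta^2\norm{f_v-f_{v'}}_{-p}^2\le Cc_0^2n$. For small $c_0$, Fano's inequality \cite[Theorem 2.5]{Tsybakov} gives the claim.
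\end{proof}

The next theorem shows that the second exponent in \eqref{theta} is a real limitation of Tikhonov regularization.

\begin{theorem}\label{lower}
Let $2p>d$. Fix setting \textup{(U)}, or setting \textup{(K)} with exponents $0<b\le a\le1$, and let $0<s<s_*$. Let $\HH=\ell^2$, $l_j=j^{1/d}$ and $Y=\RR$. Let $\nu$ be uniform on $X=[0,1]^{n_0}$, where $n_0\ge1$ is arbitrary, and let the noise be standard Gaussian and independent of $x$.

There are an operator $A$ on the closed unit ball of $\HH$, a solution $\fp$ and, in setting \textup{(K)}, a kernel space $\HH'$, which do not depend on $m$, satisfy Assumptions \ref{a:scale}--\ref{a:point}, and have the following property. With probability tending to one as $m\to\infty$, for all weights $\la_j>0$ such that $\la_jl_j^{-2s}$ is nonincreasing in $j$, every minimizer $\hat f$ over $\DA$ of
\begin{equation}\label{weighted}
\frac1m\sum_{i=1}^m\big(A(f)(x_i)-y_i\big)^2+\sum_j\la_jf_j^2
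\end{equation}
satisfies
\[
\|\hat f-\fp\|\ge c\,m^{-q\theta}(\log m)^{-6}.
\]
In addition, the following can be arranged.
\begin{enumerate}[(i)]
\item The operator $A$ is continuously Fr\'echet differentiable, with values in $\HH'$ or in $C(X)$, and $\beta/\alpha$ is as close to $1$ as desired.
\item In setting \textup{(K)} with $a=b=1$, the operator satisfies Assumption 4 of \cite{R20}.
\item In setting \textup{(K)} with $a=b<1$, the space $\HH'$ is the Sobolev space $H^{n_0/(2b)}(X)$.
\end{enumerate}
\end{theorem}

The weights $\la_j=\la l_j^{2s'}$ are admissible for all $\la>0$ and $s'\le s$. So the bound covers every data-dependent choice of the parameter and of an order $s'\le s$.

\begin{proof}
The operator will be a diagonal linear operator plus a sum of small terms $\Phi_k$. The term $\Phi_k$ is designed for sample sizes $2^k\le m<2^{k+1}$. It can fit the noise at many design points, but only if one coordinate of $f$ is wrong by about $m^{-q\theta}$. We show that any penalty weak enough to recover $\fp$ to this accuracy makes that error profitable.

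In setting (U) we put $a=b=1$ in the formulas below, while $s_0=D=d$ as before. By Lemma \ref{exponents} we have $\theta=\theta_1<\theta_0<1/D$, and $2pb>d$ in both settings. The index $k$ runs over the integers $k\ge k_0$, where $k_0$ is large. The constants $c,C$ may depend on $n_0$ and on the cutoff functions chosen below, but not on $k_0$, $k$ or $m$.

\medskip\noindent\emph{Step 1: Scales and coordinates.} Define
\[
t_k=2^{k/D},\qquad N_k^{2p+q+s}=k^52^kt_k^{s-s_0},\qquad\tau_k=k^{-1}N_k^{-q},\qquad\sigma_k=\tau_k(N_k/t_k)^s.
\]
Then $N_k=k^{5/(2p+q+s)}2^{k\theta}$, and so
\begin{equation}\label{scales}
\tau_k\ge k^{-6}2^{-kq\theta},\qquad N_k/t_k\to0,\qquad k^2N_k^{2p+2q+d}\,2^{-k}\to0.
\end{equation}
In particular, $\sigma_k\le\tau_k$. Put $j_k=4\lceil N_k^d\rceil+1$ and $j_k'=j_k+2$. Let $E_k$ be the set of even integers in $(t_{k-1}^d,t_k^d]$, so that $\#E_k\ge ct_k^d$. The sets $B_k=\{j_k,j_k'\}\cup E_k$ are pairwise disjoint, and
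\begin{equation}\label{order}
N_k\le l_{j_k}\le l_{j_k'}\le CN_k,\qquad l_{j_k'}\le l_j\le t_k\quad(j\in E_k).
\end{equation}
The true solution is
\[
\fp=\sum_{k\ge k_0}\tau_ke_{j_k}.
\]
For large $k_0$ it satisfies $\norm{\fp}_q^2\le C\sum_{k\ge k_0}k^{-2}\le1/4$. Thus Assumption \ref{a:sol} holds with $R=r_0=1/2$.

\medskip\noindent\emph{Step 2: Bumps and the kernel.} Put
\[
w_k=\begin{cases}t_k^{-2pa},&b<1,\\ \tau_k^2t_k^{-2p-d},&b=1.\end{cases}
\]
Then $2^kw_k\to0$. For $b<1$ this holds because $2^kw_k=t_k^{d-2pb}$.

Take cubes $Q_j$, $j\ge1$, of volume $c_0l_j^{-2pb}$. For each $k$, take a family $\QQ_k$ of $\lfloor k^{-2}t_k^d/(2^kw_k)\rfloor$ cubes of volume $w_k$. We have $2pb>d$ and $t_k^d\le2^k$. So the total volume of all the cubes is at most $2^{-n_0}$ if $c_0\le1$ is small and $k_0$ is large. They can therefore be placed in $X$ with disjoint interiors: enlarge each side to the next power of two, and place the resulting dyadic cubes in order of decreasing size.

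Fix $\phi\in C_c^\infty((0,1)^{n_0})$ with $0\le\phi\le1$ and $\phi=1$ on a set of positive measure. Let $\phi_Q$ be its copy, translated and dilated to the cube $Q$. Define
\[
\psi_j=l_j^{-p(1-b)}\phi_{Q_j},\qquad\psi_Q=t_k^{-p(1-a)}\phi_Q\quad(Q\in\QQ_k).
\]
These functions have disjoint supports, and $\norm{\psi_j}_\nu=c_1l_j^{-p}$ with $c_1^2=c_0\int\phi^2\le1$.

In setting (K), let $\HH'$ be the space with orthonormal basis $\{\psi_j\}\cup\{\psi_Q\}$. Its kernel $\sum_\psi\psi(x)\psi(x')$ is bounded by $1$. If $b=1$, nothing more is required of it.

Let $b<1$. The operator $\tp$ is diagonal in this basis. Its eigenvalues are $\norm{\psi_j}_\nu^2\asymp j^{-2p/d}$ and $\norm{\psi_Q}_\nu^2\asymp t_k^{-2p}$, the latter with multiplicity $\#\QQ_k\le t_k^{2pb}$. At most $C\mu^{-b}$ of them exceed $\mu$, which gives $\NN(\mu)\le C\mu^{-b}$. Each basis function satisfies $\psi(x)^2\le C\norm{\psi}_\nu^{2(1-a)}$, and at most one of them is nonzero at a given $x$. Hence
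\[
\big\|(\tp+\mu)^{-1/2}K_x\big\|_{\HH'}^2=\sum_\psi\frac{\psi(x)^2}{\norm{\psi}_\nu^2+\mu}\le C\mu^{-a}.
\]

From now on, $\norm{\cdot}_*$ is the norm of $\HH'$ in setting (K) and the supremum norm in setting (U).

\medskip\noindent\emph{Step 3: The operator.} Let $n_k=\lfloor k^{-3}t_k^d\rfloor$, and let $\Omega_k$ be the collection of all subsets of $\QQ_k$ with $n_k$ elements. Since $\log\#\QQ_k\le Ck$, we have
\[
\#\Omega_k\le\exp(Ck^{-2}t_k^d)\le2^{\#E_k}.
\]
A maximal $\frac12$-separated subset of the unit ball of $\RR^{E_k}$ has at least $2^{\#E_k}$ points, by comparison of volumes. So we can choose points $v_\omega$, $\omega\in\Omega_k$, in this ball with mutual distances at least $1/2$. Put
\[
g_\omega=t_k^{s_0-d}\sum_{Q\in\omega}\phi_Q.
\]
In setting (K) this equals $t_k^{-d/2}\sum_{Q\in\omega}\psi_Q$, and in setting (U) the factor $t_k^{s_0-d}$ is $1$. Using $\norm{g_\omega}_\nu^2\le t_k^{2(s_0-d)}n_kw_k$, we find in both settings that
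\begin{equation}\label{gomega}
\norm{g_\omega}_*\le1,\qquad\norm{g_\omega}_\nu\le\gamma_kt_k^{-p},\qquad\text{where }\gamma_k=\begin{cases}1,&b<1,\\ \tau_k,&b=1.\end{cases}
\end{equation}

Fix a smooth function $\chi:\RR\to[0,1]$ that equals $1$ near $0$ and vanishes outside $(-\frac15,\frac15)$. Write $f_{E_k}=(f_j)_{j\in E_k}$, and define
\[
\Phi_k(f)=k^{-2}\sigma_k\,\chi\Big(\frac{f_{j_k'}}{\tau_k}-1\Big)\sum_{\omega\in\Omega_k}\chi\Big(\Big\|\frac{f_{E_k}}{\sigma_k}-v_\omega\Big\|\Big)g_\omega,
\]
\[
A(f)=A_0f+\sum_{k\ge k_0}\Phi_k(f),\qquad A_0f=\sum_jf_j\psi_j.
\]
We have $\norm{A_0h}_*\le\norm{h}$ and $\norm{A_0h}_\nu=c_1\norm{h}_{-p}$.

Each $\Phi_k$ is smooth, and near any point at most one $\omega$ contributes to it. By \eqref{order} and $\sigma_k\le\tau_k$, the derivative $\Phi_k'(f)h$ is a multiple of one $g_\omega$, with a coefficient of modulus at most $Ck^{-2}\norm{\Pi_{t_k}h}$. Since $\norm{\Pi_th}\le t^p\norm{h}_{-p}$, \eqref{gomega} yields
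\begin{equation}\label{derivative}
\norm{\Phi_k'(f)h}_*\le Ck^{-2}\norm{h},\qquad\norm{\Phi_k'(f)h}_\nu\le Ck^{-2}\gamma_k\norm{h}_{-p}.
\end{equation}
The series defining $A$ and its derivative converge uniformly, so $A$ is continuously differentiable. Assumption \ref{a:point} holds, and so does Assumption \ref{a:link}, with $\alpha=c_1-C/k_0$ and $\beta=c_1+C/k_0$. This proves (i).

For (ii), note that $\Phi_k$ and $\Phi_k'$ vanish at $f$ unless $f_{j_k'}\ge4\tau_k/5$. In that case $\norm{f-\fp}\ge4\tau_k/5$. Hence $A(\fp)=A_0\fp$ and $A'(\fp)=A_0$. For $b=1$, \eqref{derivative} then gives \eqref{R20cond} with $\gamma=C/k_0$, provided that $k_0$ is large. Each $\Phi_k$ depends on finitely many coordinates, so $A$ is weakly sequentially continuous. As its domain is a closed ball, it is weakly sequentially closed.

For (iii), put $\zeta=n_0/(2b)$. When $a=b<1$, a basis function $\psi$ whose cube has side $h_\psi$ satisfies $\norm{\psi}_\nu^2\le Ch_\psi^{2\zeta}$. By scaling and disjointness of the supports,
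\[
\Big\|\sum_\psi c_\psi\psi\Big\|_{H^r(X)}^2\le C_r\sum_\psi c_\psi^2h_\psi^{2\zeta-2r}
\]
for every integer $r\ge0$. By interpolation this also holds for $r=\zeta$. Thus $\HH'$ embeds continuously in $H^\zeta(X)$, and the Lipschitz and differentiability properties carry over. The Gagliardo--Nirenberg inequality gives
\[
\norm{g}_\infty^2\le C\norm{g}_\nu^{2(1-b)}\norm{g}_{H^\zeta}^{2b}\le C\mu^{-b}\big(\norm{g}_\nu^2+\mu\norm{g}_{H^\zeta}^2\big).
\]
This is the second kernel inequality in (K) for $H^\zeta(X)$, with $a=b$. The first follows by integration over $x$.

\medskip\noindent\emph{Step 4: Three likely events.} Let $2^k\le m<2^{k+1}$. In Steps 4 and 5 we write $N,t,\tau,\sigma$ for $N_k,t_k,\tau_k,\sigma_k$. Put
\[
\hat d_j=\frac1m\sum_i\psi_j(x_i)^2,\qquad\xi_j=\frac1m\sum_i\varepsilon_i\psi_j(x_i).
\]
Call a cube $Q\in\QQ_k$ \emph{good} if it contains exactly one design point $x_i$, and this point satisfies $\phi_Q(x_i)=1$ and $\varepsilon_i\ge1$. We claim that, with probability tending to one,
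\begin{equation}\label{events}
\max_{j\in B_k}\hat d_j\le3N^{-2p},\qquad\sum_{j\in B_k}\xi_j^2\le\tau^2N^{-4p},\qquad\text{at least $n_k$ cubes are good}.
\end{equation}

For $j\in B_k$, the variable $\psi_j(x)^2$ lies in $[0,1]$ and has mean at most $N^{-2p}$. By Chernoff's bound and $\#B_k\le m$, the first event fails with probability at most $m\exp(-mN^{-2p})$. This tends to zero, because $mN^{-2p}\ge m^c$ by \eqref{scales}.

Since $2p>d$, we have $\EE\sum_{j\in B_k}\xi_j^2\le CN^{d-2p}/m$. By Markov's inequality, the second event fails with probability at most $Ck^2N^{2p+2q+d}/m$. This tends to zero by \eqref{scales}.

Let $\Gamma$ be the number of good cubes. Put $\bar\Gamma=c_2mw_k\#\QQ_k$, where $c_2=|\{\phi=1\}|\,\PP\{\varepsilon\ge1\}$. Then $\bar\Gamma\asymp k^{-2}t^d$, and
\[
\EE\Gamma=\bar\Gamma(1-w_k)^{m-1},\qquad\EE\,\Gamma(\Gamma-1)\le\bar\Gamma^2.
\]
As $mw_k\to0$ and $\bar\Gamma\to\infty$, Chebyshev's inequality shows that $\Gamma/\bar\Gamma\to1$ in probability. Finally $\bar\Gamma/n_k\to\infty$, which proves the claim.

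\medskip\noindent\emph{Step 5: No minimizer is close to $\fp$.} Assume \eqref{events}. Because the supports are disjoint, the functional \eqref{weighted} equals, up to a constant,
\begin{equation}\label{split}
\begin{split}
&\sum_j\Big\{\hat d_j(f_j-f_{\rho,j})^2-2\xi_j(f_j-f_{\rho,j})+\la_jf_j^2\Big\}\\
&\qquad+\sum_{k'\ge k_0}\frac1m\sum_i\Big\{\Phi_{k'}(f)(x_i)^2-2\varepsilon_i\Phi_{k'}(f)(x_i)\Big\}.
\end{split}
\end{equation}
Suppose that a minimizer satisfies $\|\hat f-\fp\|<\tau/2$. Then $\hat f$ is an interior point of $\DA$, and $\hat f_{j_k}>\tau/2$. No $\Phi_{k'}$ depends on the coordinate $j_k$. The first-order condition in this coordinate is therefore
\[
\la_{j_k}\hat f_{j_k}=\hat d_{j_k}(\tau-\hat f_{j_k})+\xi_{j_k}.
\]
By \eqref{events} it implies $\la_{j_k}\le5N^{-2p}$. The condition on the weights and \eqref{order} now give
\begin{equation}\label{weights}
\la_{j_k'}\le CN^{-2p},\qquad\la_j\le5N^{-2p}(t/N)^{2s}\quad(j\in E_k).
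\end{equation}

Let $\omega\in\Omega_k$ consist of good cubes. Define $\tilde f$ by setting $\tilde f_{j_k'}=\tau$ and $\tilde f_{E_k}=\sigma v_\omega$, and by keeping all other coordinates of $\hat f$. Then $\|\tilde f-\fp\|\le2\tau$ and $\|\tilde f-\hat f\|\le2\tau$. In particular, $\tilde f\in\DA$.

The changed coordinates of $\fp$ are zero. By \eqref{events} and \eqref{weights}, replacing $\hat f$ by $\tilde f$ increases the first sum in \eqref{split} by at most
\[
3N^{-2p}(\tau^2+\sigma^2)+4\tau^2N^{-2p}+CN^{-2p}\tau^2+5N^{-2p}(t/N)^{2s}\sigma^2\le C\tau^2N^{-2p}.
\]
In the second sum only the term $k'=k$ changes. We have $\Phi_k(\hat f)=0$, since $|\hat f_{j_k'}|<\tau/2$, and $\Phi_k(\tilde f)=k^{-2}\sigma g_\omega$. The latter function takes the value $v=k^{-2}\sigma t^{s_0-d}\le1$ at $n_k$ design points with $\varepsilon_i\ge1$, and it vanishes at all other design points. At those $n_k$ points, $v^2-2\varepsilon_iv\le-v$. So the second sum decreases by at least
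\[
\frac{n_kv}m\ge c\,k^{-5}\tau N^st^{s_0-s}2^{-k}=c\,\tau N^{-2p-q}=c\,k\,\tau^2N^{-2p}.
\]
For large $k$ the decrease exceeds the increase, and this contradicts the minimality of $\hat f$. Hence $\|\hat f-\fp\|\ge\tau_k/2$, and \eqref{scales} completes the proof.
\end{proof}

\subsection{The threshold}
Theorem \ref{upper}, Proposition \ref{minimax}, Theorem \ref{lower} and Lemma \ref{exponents} together give the following result.

\begin{corollary}\label{threshold}
Let $2p>d$, and fix one of the settings of Assumption \ref{a:point}.
\begin{enumerate}[(i)]
\item Let $0<q\le2s+p$. If $s\ge s_*$, the scheme \eqref{tikhonov} with the parameter \eqref{choice} attains the rate $m^{-q/(2p+2q+d)}$ for every problem that satisfies Assumptions \ref{a:scale}--\ref{a:point}. If $s<s_*$, there is such a problem for which every parameter choice misses this rate by a power of $m$.
\item If $q<s_*$, there is a single such problem with the following properties. All penalties of order at most $q$ miss the minimax rate by a power of $m$, for every parameter choice. All penalties of order at least $s_*$ attain it with the parameter \eqref{choice}.
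\end{enumerate}
In setting \textup{(K)} with $a=b=1$, the condition $q<s_*$ reads $4q(p+q)<d(2p-d)$. In setting \textup{(U)} it reads $2q(p+q)<d(2p+q)$.
\end{corollary}

Part (ii) uses Theorem \ref{lower} with $s=q$. It does not depend on an unusual kernel. For $p=10$, $d=4$, $q=1$ and $25/26<a=b<1$, it applies with a Sobolev space and uniform design.

The upper bound also applies to parameter identification with rough coefficients.

\begin{example}
Let $X=\mathbb T^d$ with $d\le3$ and uniform design. Let $\HH=L^2(X)$ and $L=(I-\Delta)^{1/2}$. Define $A(f)=u_f$ as the solution of $(I-\Delta+f)u_f=1$, for $f$ in a small closed ball of $\HH$ centered at $0$.

The space $H^2(X)$ is an algebra of bounded functions. So, uniformly on the ball, $I-\Delta+f$ is an isomorphism $H^2\to L^2$ and, by duality, $L^2\to H^{-2}$. Also $u_f$ is close to $1$ in $H^2$, so multiplication by $u_f$ is an isomorphism of $L^2$ and of $H^{-2}$. The identity
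\[
(I-\Delta+f)(u_f-u_{f'})=(f'-f)u_{f'}
\]
gives Assumption \ref{a:link} with $p=2$, and condition (K) with $\HH'=H^2(X)$ and $b=d/4$. Here $2pb=d$, so $s_*\le0$. For solutions in the interior of the ball, every order $s>0$ therefore attains the minimax rate $m^{-q/(2q+4+d)}$ for $0<q\le2s+2$. For small $q$ this includes discontinuous and unbounded potentials.
\end{example}

\section{Discussion}\label{sec:discussion}
The threshold is caused by nonlinearity and sampling together. Suppose that $A$ is linear and scalar-valued and satisfies Assumptions \ref{a:scale}, \ref{a:link} and (U), with $2p>d$. Then $A(\HH)$, with the norm transported from $\HH$, is a kernel space with $b=d/(2p)$. Hence $s_*\le0$ by Lemma \ref{exponents}. Suppose instead that a nonlinear $A$ is observed in Gaussian white noise of level $m^{-1/2}$. Then Gaussian comparison bounds the expected supremum of the noise term over $F_r$ by
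\[
\frac{Cr}{\sqrt m}\Big(\sum_j\frac1{1+(l_j/N)^{2(p+s)}}\Big)^{1/2}\le Cr\sqrt{N^d/m},
\]
in agreement with \cite{NvdGW}. The second term in \eqref{chain} below, which produces $s_*$, is absent.

The thresholds \eqref{thresholds} are always smaller than $d/2$ and $d$, respectively, and they tend to these values as $p\to\infty$. Thus $s=d/2$ is the least order that is safe for all $p$ in the kernel setting, and $s=d$ is the least such order in the supremum norm setting. The second value is the order that appears in the sufficient condition of \cite{Siebel}. In setting (U) we also have $s_*>d/2$. So the loss can occur for orders at which \eqref{tikhonov} is formally the maximum a posteriori estimator for a Gaussian prior on $\HH$.

The results have some limits. Theorem \ref{lower} concerns global minimizers and an operator constructed for the purpose, and we do not claim that a given physical model behaves in this way. For $b<1$ that operator is not shown to satisfy \eqref{R20cond}, so the exponent might be better under this additional condition. Below the threshold, the upper and lower bounds differ by a power of $\log m$. Finally, the parameter \eqref{choice} is chosen a priori, and we have not treated the range $q>2s+p$.

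\appendix
\section{Probabilistic estimates and preliminary results}
For $t\ge1$ define the norm
\[
|h|_t^2=\norm{h}^2+t^{2p}\norm{h}_{-p}^2.
\]

\begin{lemma}\label{cover}
Under Assumption \ref{a:scale}, the unit ball of $\HH_s$ can be covered by at most $\exp(Ct^d)$ sets of $|\cdot|_t$-diameter at most $Ct^{-s}$.
\end{lemma}
\begin{proof}
If $\norm{h}_s\le1$, then $|h-\Pi_th|_t\le\sqrt2\,t^{-s}$. In $\Pi_t\HH$ consider the ellipsoids $\mathcal E_1=\{\norm{h}_s\le1\}$ and $\mathcal E_2=\{\norm{h}_{-p}\le t^{-p-s}\}$. We have $\mathcal E_2\subset\mathcal E_1$, and $|h|_t\le\sqrt2\,t^{-s}$ on $\mathcal E_2$. By comparison of volumes, $\mathcal E_1$ is covered by at most $\prod_{l_j\le t}3(t/l_j)^{p+s}$ translates of $\mathcal E_2$. It remains to note that
\[
\sum_{l_j\le t}\log(t/l_j)=\int_1^t\#\{j:l_j\le u\}\frac{du}u\le\frac{c_L}dt^d.\qedhere
\]
\end{proof}

For a positive trace class operator $S$, let $\norm{S}_{(n)}$ be the sum of its $n$ largest eigenvalues. This is the Ky Fan norm, and it is at most $\tr S$. We use it in place of the operator norm to avoid a logarithmic loss.

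\begin{lemma}\label{kyfan}
Let $n\ge1$ be an integer.
\begin{enumerate}[(i)]
\item Let $G$ be a centered Gaussian vector with covariance $S$ in a separable Hilbert space. For any set $\mathcal V$ of at most $e^n$ vectors in the unit ball,
\[
\EE\max_{v\in\mathcal V}\inner{G,v}\le3\norm{S}_{(n)}^{1/2}.
\]
\item Let $S_1,\dots,S_m$ be independent positive trace class random operators with $\norm{S_i}\le B$. Suppose that $\Xi=\sum_i\EE S_i$ is of trace class. Then
\[
\EE\Big\|\sum_iS_i\Big\|_{(n)}\le2n\norm{\Xi}+nB\log\Big(1+\frac{2\tr\Xi}{nB}\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The projection of $G$ onto the $n$ leading eigenvectors has expected norm at most $\norm{S}_{(n)}^{1/2}$. The remainder has variance at most $\norm{S}_{(n)}/n$ in every direction. It therefore contributes at most $(2\norm{S}_{(n)})^{1/2}$ to the expected maximum.

(ii) By scaling we take $B=1$. By compression to increasing subspaces and monotone convergence, we may assume that the dimension is finite. We use the inequality
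\[
\EE\tr\exp\Big(\sum_iS_i\Big)\le\tr\exp\Big(\sum_i\log\EE e^{S_i}\Big),
\]
which holds for independent self-adjoint random matrices \cite[Lemma 3.4]{Tropp}. Here $\log\EE e^{S_i}\preceq\EE e^{S_i}-I\preceq2\EE S_i$. With $S=\sum_iS_i$, convexity of the exponential function gives
\[
n\,\EE\big(e^{\norm{S}_{(n)}/n}-1\big)\le\EE\tr(e^S-I)\le\tr(e^{2\Xi}-I)\le2e^{2\norm{\Xi}}\tr\Xi.
\]
The claim follows from Jensen's inequality.
\end{proof}

\begin{proposition}\label{process}
Under the hypotheses of Theorem \ref{upper}, let $m\ge m_0$, $r>0$ and $u\ge1$. Then $\EE Z(r)\le Cr\delta$, and with probability at least $1-4e^{-u}$,
\[
Z(r)\le C\big(r\delta\sqrt u+u\delta^2\big).
\]
\end{proposition}

\begin{proof}
The domain is bounded, so $B_0=\sup_{f,x}\norm{A(f)(x)-A(\fp)(x)}_Y\le C$. With $W=2B_0+2\norm{\varepsilon}_Y$ we have
\begin{equation}\label{lip}
|\ell_f(x,y)-\ell_{f'}(x,y)|\le W\norm{A(f)(x)-A(f')(x)}_Y.
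\end{equation}
By Assumption \ref{a:noise} there is a constant $M_1$ such that $\EE[e^{W/M_1}|\,x]\le2$.

\medskip\noindent\emph{The chain.} In this proof, put $t_k=2^kN$ and $r_k=rN^{p+s}t_k^{-s}$. Let $k_*$ be the least $k$ with $t_k^D\ge m$. Then $1\le k_*\le C\log m$, because $\theta<1/D$.

Every $f\in F_r$ satisfies $\norm{f-f_N}_s\le rN^{p+s}$. By Lemma \ref{cover}, for $1\le k\le k_*$ there is a deterministic map $\pi_k:F_r\to F_r$ that takes at most $\exp(Ct_k^d)$ values and satisfies $|f-\pi_kf|_{t_k}\le Cr_k$. The same holds for $k=0$ with $\pi_0f=f_N$, because $|f-f_N|_N\le\sqrt2N^pr$. Consequently
\begin{equation}\label{links}
|\pi_kf-\pi_{k-1}f|_{t_k}\le Cr_k,
\end{equation}
and there are at most $\exp(Ct_k^d)$ pairs $(\pi_kf,\pi_{k-1}f)$. We shall prove that, in both settings,
\begin{equation}\label{chain}
\EE Z(r)\le C\sum_{k=1}^{k_*}r_k\Big(\frac{t_k^{d/2-p}}{\sqrt m}+\frac{t_k^{s_0}\Lambda_k^{3/2}}m\Big),\qquad\Lambda_k=\log(e+mt_k^{-D}).
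\end{equation}

\medskip\noindent\emph{Setting \textup{(U)}.} Let $\xi=\ell_{\pi_kf}-\ell_{\pi_{k-1}f}$. By \eqref{lip}, \eqref{links} and Assumptions \ref{a:link} and \ref{a:point},
\[
P|\xi|^i\le C\,i!\,(r_kt_k^{-p})^2(Cr_k)^{i-2},\qquad i\ge2.
\]
By the maximal form of Bernstein's inequality \cite[Chapter 2]{BLM}, the expected maximum of $|(P_m-P)\xi|$ over all pairs is at most
\[
Cr_k\big(t_k^{-p}\sqrt{t_k^d/m}+t_k^d/m\big).
\]
The remainder $\ell_f-\ell_{\pi_{k_*}f}$ is bounded by $CWr_{k_*}$. Its contribution is at most $Cr_{k_*}\le Cr_{k_*}t_{k_*}^d/m$. This proves \eqref{chain} with $s_0=D=d$.

\medskip\noindent\emph{Setting \textup{(K)}.} Let $\gamma_1,\dots,\gamma_m$ be independent standard Gaussian variables, independent of the sample. We use Gaussian symmetrization and the fact that the process vanishes at $f=f_N$. This gives
\[
\EE Z(r)\le\frac Cm\,\EE\sup_{f\in F_r}\sum_i\gamma_i(\ell_f-\ell_{f_N})(z_i).
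\]
Put $S=\sum_iW_i^2K_{x_i}K_{x_i}^*$. Conditionally on the sample, let $G$ be a centered Gaussian vector in $\HH'$ with covariance $S$. By \eqref{lip}, the conditional variance of the increment of the above process between $f$ and $f'$ is at most that of $\inner{G,A(f)-A(f')}_{\HH'}$. The Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Vershynin} therefore yields
\begin{equation}\label{gauss}
\EE Z(r)\le\frac Cm\,\EE\sup_{f\in F_r}\inner{G,A(f)-A(f_N)}_{\HH'}.
\end{equation}

Fix $k$, and put $t=t_k$, $\mu=t^{-2p}$ and $V=\mu^{1/2}(\tp+\mu)^{-1/2}$. Since $\|V^{-1}g\|_{\HH'}^2=\norm{g}_{\HH'}^2+t^{2p}\norm{g}_\nu^2$, we have
\begin{equation}\label{Vlip}
\big\|V^{-1}\big(A(f)-A(f')\big)\big\|_{\HH'}\le C|f-f'|_t.
\end{equation}
Write $\inner{G,g}=\inner{VG,V^{-1}g}$. Choose an integer $n$ with $t^d\le n\le Ct^d$ such that there are at most $e^n$ pairs at level $k$. Lemma \ref{kyfan}(i), together with \eqref{links} and \eqref{Vlip}, gives
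\begin{equation}\label{level}
\EE\sup_{f\in F_r}\inner{G,A(\pi_kf)-A(\pi_{k-1}f)}_{\HH'}\le Cr_k\big(\EE\norm{VSV}_{(n)}\big)^{1/2}.
\end{equation}

We split $VSV$ according to whether $W_i\le w$ or $W_i>w$, where $w=2M_1\Lambda_k$. We have $\EE[W^2\mathbf 1_{W>w}|\,x]\le Ce^{-\Lambda_k}$ and $\tr(V\tp V)=\mu\NN(\mu)$. So the part with $W_i>w$ has expected trace at most
\[
Ce^{-\Lambda_k}m\mu^{1-b}\le Ct^D\mu^{1-b}=Ct^d\mu^{1-a}.
\]
The summands of the other part have norm at most $B=c_Kw^2\mu^{1-a}$. The sum $\Xi$ of their expectations satisfies $\Xi\preceq CmV\tp V$. Hence
\[
\norm{\Xi}\le Cm\mu,\qquad\frac{\tr\Xi}{nB}\le Cmt^{-d}\mu^{a-b}=Cmt^{-D}.
\]
Lemma \ref{kyfan}(ii) now gives
\[
\EE\norm{VSV}_{(n)}\le Ct^d\big(m\mu+\mu^{1-a}\Lambda_k^3\big)=C\big(mt^{d-2p}+t^{2s_0}\Lambda_k^3\big).
\]

For the remainder take $k=k_*$, so that $m\le t^D$. By \eqref{Vlip},
\[
\EE\sup_{f\in F_r}\inner{G,A(f)-A(\pi_{k_*}f)}_{\HH'}\le Cr_{k_*}\EE\norm{VG}_{\HH'}\le Cr_{k_*}(m\mu^{1-b})^{1/2}\le Cr_{k_*}t_{k_*}^{s_0}.
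\]
Inserting these bounds and \eqref{level} into \eqref{gauss} proves \eqref{chain}.

\medskip\noindent\emph{Summation.} Since $2(p+s)>d$, the first terms in \eqref{chain} form a decreasing geometric sequence. Their sum is at most $Cr\sqrt{N^d/m}$, and this is at most $Cr\delta$ because $\theta\le\theta_0$.

For the second terms, note that $\Lambda_k\le C(1+k_*-k)$ and $t_{k_*}\le2m^{1/D}$. If $s<s_0$, their sum is at most
\[
CrN^{p+s}m^{(s_0-s)/D-1}\le CrN^{p+s}N^{-(2p+q+s)}=Cr\delta,
\]
where we used $\theta\le\theta_1$. If $s\ge s_0$, their sum is at most
\[
CrN^{p+s_0}m^{-1}(\log m)^{5/2}\le Cr\delta N^{-q}(\log m)^{5/2}\le Cr\delta,
\]
where we used $s_0\le d$ and $\theta\le\theta_0$. This proves that $\EE Z(r)\le Cr\delta$.

\medskip\noindent\emph{Concentration.} We use the following inequality of Adamczak \cite[Theorem 4]{Adamczak}. Let $\mathcal F$ be a countable class of centered functions with variances at most $v$. Let $\mathcal Z=\sup_{\xi\in\mathcal F}|\sum_i\xi(z_i)|$, and let $U$ be the subexponential Orlicz norm of $\max_i\sup_\xi|\xi(z_i)|$. Then, for $x>0$,
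\[
\PP\{\mathcal Z\ge2\EE\mathcal Z+x\}\le e^{-x^2/(4mv)}+3e^{-x/(CU)}.
\]
For the centered versions of $\ell_f-\ell_{f_N}$, $f\in F_r$, inequality \eqref{lip} gives $v\le Cr^2$ and $U\le C\log m$. Hence, with probability at least $1-4e^{-u}$,
\[
Z(r)\le C\Big(r\delta+r\sqrt{\frac um}+\frac{u\log m}m\Big).
\]
Since $m\delta^2\ge N^d\ge c\log m$, the assertion follows.
\end{proof}

\end{document}
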